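# A Capacity Law for Linear Readout of Continuous Neural Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression capacity counts the randomly mixed neurons that a linear readout needs in order to report a variable within a tolerance $\varepsilon$. Its closed-form theory has so far treated the variable as a list of bins that are independent or uniformly correlated. We solve the problem at high precision for a continuum of stimuli. For isotropic power-law codes of any intrinsic dimension and any exponent, we prove an exact asymptotic law in terms of the volume of the neural manifold, the norm of the ideal readout, and one universal constant. We evaluate this constant in high dimensions. We also prove a quenched, monotone form of the Gaussian correlation inequality. It shows that, for symmetric manifolds with independent centers, correlations between axes never lower capacity.

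## I. Introduction

An animal that reaches for an object needs its position to a given precision, wherever the object is and however it is turned. The neurons that carry this information respond to a continuum of stimuli, and nearby stimuli evoke almost the same response. How many neurons must a downstream reader listen to?

Recordings have made the geometry of such codes measurable. Head-direction activity lies on a ring [2], grid-cell activity lies on a torus [3], and the principal variances of visual cortex decay as a power law [4]. A theory of readout should turn such measurements into a number of neurons.

Manifold capacity theory does this for classification [5, 6]. Slatton, Chou and Chung [1] extended it to regression. They expressed capacity as a Gaussian distance to a cone and evaluated it for points and spheres with uniform correlations.

Those models have no notion of neighboring stimuli, so they do not say how the geometry of a continuous code sets its precision. Other work covers different parts of the question. Battista and Monasson studied a classification problem on continuous maps by statistical-mechanical methods [7]. Random-feature theory gives precise results for mean-square error [8], which the spectrum determines. For worst-case error, the one exactly solved case we know of is the taut string of Brownian motion [9, 10].

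In this Letter we prove the worst-case law in every dimension and for every power-law exponent, Eq. (4). Its constant grows with intrinsic dimension according to Eq. (5), so the spectrum alone does not determine capacity. We also extend the finding of [1, 6] that uniform axis correlations help readout to arbitrary axis correlations. All proofs are in the Supplementary Materials (SM).

## II. Theoretical framework

Let $\mathcal A$ be the set of weights $w$ that satisfy $|w\cdot x-y|\le\varepsilon$ for every response $x$ with label $y$. Let $\mathcal A^+$ be the cone it generates. As in [1], the critical dimension is

$$N=\mathbb E\,\mathrm{dist}^2(g,\mathcal A^+),\tag{1}$$

where $g$ is a standard Gaussian vector. A random projection to $n$ dimensions is likely to be regressible when $n$ is above $N$, and unlikely to be when $n$ is below it. For $P$ manifolds the capacity is $\alpha=P/N$.

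### A. Mean-field theory with arbitrary correlations

A tolerance is a two-sided constraint, so regression leads to symmetric convex sets. For such sets $K,L$, the standard Gaussian measure $\gamma$, and every $\sigma\ge0$, we prove

$$\mathbb E\log\gamma\big((K\cap L)+\sigma g\big)\ \ge\ \mathbb E\log\gamma(K+\sigma g)+\mathbb E\log\gamma(L+\sigma g).\tag{2}$$

Each term is a quenched, Gaussian-weighted Gardner volume for labels produced by a random teacher $\sigma g$. The case $\sigma=0$ is Royen's Gaussian correlation inequality [11]. The opposite limit $\sigma\to\infty$ is

$$\mathbb E\,\mathrm{dist}^2(g,K\cap L)\le\mathbb E\,\mathrm{dist}^2(g,K)+\mathbb E\,\mathrm{dist}^2(g,L),\tag{3}$$

which was recently proved in [12]. Theorem 1 joins these two results. It also shows that all these quantities change monotonically as correlations are switched on.

Now take the mean-field model of [1] with centrally symmetric shapes and arbitrary labels. Let the centers be independent of each other and of the axes, and give the axes any covariance. Multiply all covariances between different manifolds by $t\in[0,1]$. Then **capacity is nondecreasing in $t$** (Theorem 2). Independent orientations are the worst case.

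### B. Instance-based theory for a continuum of stimuli

Let the stimulus $\theta$ range over a compact $d$-dimensional region $\Omega$, whose coordinates include both target and nuisance variables. The response of the whole population is a vector $x(\theta)$ in a Hilbert space. The label is any nonzero function that the whole population reads out exactly, $y(\theta)=w_*\cdot x(\theta)$, with $w_*$ of minimal norm. Let $N(\varepsilon)$ be the supremum of Eq. (1) over finite sets of stimuli.

We assume that the code has a local power-law spectrum with exponent $\beta>1$, isotropic in some Riemannian metric. We also assume that the overlap $x(\theta)\cdot x(\theta')$ is smooth for $\theta\ne\theta'$. Definition 2 states these conditions precisely. They do not require translation invariance. Let $V$ be the volume of $\Omega$ in this metric.

Our main result, Theorem 3, is that as $\varepsilon\to0$,

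$$\boxed{\,N(\varepsilon)\sim\frac{\pi/\beta}{\sin(\pi/\beta)}\left(\frac{v_{d,\beta}^2\,V^{\beta-1}\,\|w_*\|^2}{\varepsilon^2}\right)^{1/\beta}.}\tag{4}$$

The finite constant $v_{d,\beta}$ depends only on $d$ and $\beta$. By Theorem 4,

$$v_{d,\beta}\ge\sqrt{\pi/2},\qquad v_{d,\beta}\sim\sqrt{d\log d}\quad(d\to\infty,\ \beta\text{ fixed}).\tag{5}$$

Three features stand out:

1. Curvature, topology and boundaries do not affect the leading term.
2. The label enters only through $\|w_*\|$.
3. Without the smoothness assumption, Eq. (4) still holds as an asymptotic upper bound. Long-range structure, such as periodic repetition, cannot raise the count above it.

## III. Examples

*Codes with a measured spectrum.* Our assumptions hold when the overlap is the kernel of an isotropic elliptic pseudodifferential operator (Lemma 5). Examples are Matérn codes on rings, tori, spheres and the rotation group. For stimuli distributed uniformly in the metric, Weyl's eigenvalue law [15] gives principal variances $\lambda_n\sim V^{\beta-1}n^{-\beta}$. The best worst-case error $\varepsilon_n$ from $n$ random projections then satisfies, almost surely,

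$$\varepsilon_n\sim v_{d,\beta}\left(\frac{\pi/\beta}{\sin(\pi/\beta)}\right)^{\beta/2}\|w_*\|\sqrt{\lambda_n}.$$

At fixed spectral asymptotics and readout norm, a large intrinsic dimension multiplies the number of neurons by a factor of order $(d\log d)^{1/\beta}$.

*Threshold neurons.* Let each neuron switch on when $\theta\in[0,1]$ passes a uniformly distributed threshold, and let $y(\theta)=\theta$. The overlap is $\min(\theta,\theta')$, so $d=1$, $\beta=2$, $V=\pi^{-2}$ and $\|w_*\|=1$. The taut-string constant of [9, 10] gives $v_{1,2}=2\pi/\sqrt6$. Hence $N(\varepsilon)\sim\pi/(\sqrt6\,\varepsilon)$.

*Correlated points and spheres.* Suppose that point-like manifolds and their Gaussian labels share one correlation matrix. Whatever that matrix is, the capacity is at least the uncorrelated value in Eq. (5) of [1]. Likewise, the uncorrelated sphere formula of [1] is a sharp lower bound over all correlations between the axes of different spheres.

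## IV. Discussion

At high precision, readout cost is local. Each patch of the manifold contributes in proportion to its volume, and the contributions combine with the readout norm to give Eq. (4).

The results have limits. The constant $v_{d,\beta}$ is defined by a limit, and we evaluate it only at $(d,\beta)=(1,2)$ and as $d\to\infty$. As in [1], the neurons being counted are random projections of the population, and a random subset of actual neurons can behave differently. Finally, Theorem 2 needs some condition on the centers, since two coincident centers with distant labels cannot be regressed at all.

---

# Supplementary Materials

Section SI proves the correlation inequality, and Section SII applies it to the mean-field model. Section SIII proves the capacity law, and Section SIV evaluates its constant.

| Symbol | Meaning |
|---|---|
| $g,h$ | Independent standard Gaussian vectors |
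| $\Sigma_0,\ \Sigma^\circ$ | Block-diagonal and off-diagonal parts of $\Sigma$ |
| $\Sigma_t$ | $\Sigma_0+t\Sigma^\circ$ |
| $\nu$ | A finitely supported signed measure on stimuli |
| $x(\nu)$ | $\sum_\theta\nu(\theta)x(\theta)$ |
| $\omega_d$ | Volume of the unit ball in $\mathbb R^d$ |
| $H,\ q$ | $(\beta-1)d/2$ and $d/H=2/(\beta-1)$ |

## SI. A Quenched Gaussian Correlation Inequality

### A. Statement

Write $\mathbb R^n=\bigoplus_{\mu=1}^P\mathbb R^{n_\mu}$. Call $f$ *separable* if $f(z)=\sum_\mu f_\mu(z_\mu)$.

**Theorem 1 (Monotonicity in correlations).** *Let $\Sigma\succeq0$. Let $f$ be separable, with each $f_\mu:\mathbb R^{n_\mu}\to[0,\infty]$ even, convex, lower semicontinuous and finite at $0$. For every $\sigma\ge0$, both*

$$\mathcal F_\sigma(t)=-\mathbb E_g\log\mathbb E_h\,e^{-f(\Sigma_t^{1/2}(\sigma g+h))},\qquad \mathcal E(t)=\mathbb E_g\min_w\big\{\|g-w\|^2+f(\Sigma_t^{1/2}w)\big\}$$

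*are nonincreasing on $[0,1]$.*

To get Eqs. (2) and (3), take two blocks with $\Sigma=\begin{pmatrix}I&I\\I&I\end{pmatrix}$. For closed symmetric convex $K,L$, let $f_1,f_2$ vanish on $K,L$ and be infinite elsewhere. Then compare $t=1$ with $t=0$.

The path $\Sigma_t$ is Royen's [11], and the case $\sigma=0$ is his. The rotation of two copies in Lemma 2 comes from the Brascamp–Lieb literature and was applied to Gaussian correlation in [13].

### B. Derivation details for Theorem 1

Assume $\Sigma\succ0$ in the next two lemmas. Call a subspace *split* if it has the form $E=\bigoplus E_\mu$ with $E_\mu\subseteq\mathbb R^{n_\mu}$. If the columns of $W$ are a basis of $E$, put $J_E=W(W^\top\Sigma W)^{-1}W^\top$, with $J_{\{0\}}=0$. Let $\mathcal C$ be the convex hull of the $J_E$ over split $E$. This set is compact.

**Lemma 1.** *(i) If $G\succeq0$ is block diagonal, then $(\Sigma+G)^{-1}\in\mathcal C$.*

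*(ii) Every $J\in\mathcal C$ satisfies $\operatorname{tr}\Sigma^\circ J\le0$ and $\operatorname{tr}\Sigma^\circ J\le\operatorname{tr}\Sigma^\circ J\Sigma J$.*

*Proof.* (i) Diagonalize $G$ within each block. By the Sherman–Morrison formula, the inverse moves along a line segment as one diagonal entry of $G$ runs from $0$ to $\infty$. The endpoint at $\infty$ is the inverse with that row and column deleted, padded with zeros. Treating each entry in turn writes $(\Sigma+G)^{-1}$ as a convex combination of matrices $J_E$.

(ii) Assign the blocks at random to two groups. Then $\Sigma^\circ$ is twice the mean of the part of $\Sigma$ that connects the groups. So we may assume $P=2$, with coordinate projections $\Pi_1,\Pi_2$. For split subspaces $E,F$, set

$$A_i=\Sigma^{1/2}\Pi_iJ_E\Sigma^{1/2},\qquad B_i=\Sigma^{1/2}\Pi_iJ_F\Sigma^{1/2}.$$

The matrix $J_E\Sigma$ is the identity on $E$, and $\Pi_iE\subseteq E$. Hence $A_i^2=A_i$ and $\operatorname{rank}A_i=\operatorname{tr}A_i$. Also, $A_1+A_2$ is symmetric and $A_i(A_1+A_2)=A_i$. Using the Hilbert–Schmidt inner product and $J_E\Sigma J_E=J_E$, we get

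$$a:=\langle A_1,A_2\rangle=\tfrac12\operatorname{tr}\Sigma^\circ J_E,\qquad\|A_i\|^2=\operatorname{tr}A_i-a.$$

The same statements hold for $B_i$, with $b=\frac12\operatorname{tr}\Sigma^\circ J_F$.

Every matrix satisfies $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|^2$. So $\operatorname{rank}M\le\operatorname{tr}M$ implies $\|M\|^2\ge\operatorname{tr}M$. Taking $M=A_1$ gives $a\le0$. Taking $M=A_1+B_2$ gives $2\langle A_1,B_2\rangle\ge a+b$, and likewise $2\langle A_2,B_1\rangle\ge a+b$. Therefore

$$\operatorname{tr}\Sigma^\circ J_F\Sigma J_E=\langle A_1,B_2\rangle+\langle A_2,B_1\rangle\ge\tfrac12\operatorname{tr}\Sigma^\circ(J_E+J_F).$$

Now average over independent $E,F$ with $\mathbb EJ_E=\mathbb EJ_F=J$. ∎

**Lemma 2.** *Let $f$ be smooth, convex and separable, with bounded derivatives of orders one to three. Let $U(x)=-\log\mathbb E\,e^{-f(x+\Sigma^{1/2}h)}$. Then $\nabla^2U(x)\in\mathcal C$ for every $x$.*

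*Proof.* For convex $\phi$, let $p_\phi$ be the probability measure with density proportional to $e^{-\phi}$ with respect to $\mathcal N(0,\Sigma)$. Put

$$\mathcal J(\phi)=\Sigma^{-1}-\Sigma^{-1}\operatorname{Cov}(p_\phi)\Sigma^{-1}.$$

Differentiating the Gaussian density gives $\nabla^2U(x)=\mathcal J(f(x+\cdot))$. If $\phi$ is quadratic with block-diagonal Hessian $G\succ0$, then $\mathcal J(\phi)=(\Sigma+G^{-1})^{-1}\in\mathcal C$. By continuity, $\mathcal J(\phi)\in\mathcal C$ also when $G\succeq0$.

Let $\Phi_L$ be the class of separable convex $C^2$ functions whose Hessian is $L$-Lipschitz and bounded by $M=\sup\|\nabla^2f\|$. Take $\phi\in\Phi_L$ and independent $X,X'\sim p_\phi$. Set $S=(X+X')/\sqrt2$ and $Y=(X-X')/\sqrt2$. Given $S=s$, the law of $Y$ is $p_{\phi_s}$, where

$$\phi_s(y)=\phi\Big(\frac{s+y}{\sqrt2}\Big)+\phi\Big(\frac{s-y}{\sqrt2}\Big).$$

This function is even and lies in $\Phi_{L/\sqrt2}$. Hence $\mathbb E[Y\mid S]=0$, and $\operatorname{Cov}(p_\phi)=\mathbb EYY^\top=\mathbb E\operatorname{Cov}(p_{\phi_S})$. After $k$ such steps, $\mathcal J(\phi)$ is an average of matrices $\mathcal J(\psi)$ with $\psi$ even and in $\Phi_{L_k}$, where $L_k=2^{-k/2}L$.

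Normalize $\psi(0)=0$, and let $\psi_2$ be the quadratic Taylor polynomial of $\psi$ at $0$. Both functions lie between $0$ and $M\|y\|^2/2$, and $|e^{-\psi}-e^{-\psi_2}|\le L_k\|y\|^3/6$. So $\mathcal J(\psi)=\mathcal J(\psi_2)+O(L_k)$, uniformly in $\psi$. Since $\mathcal C$ is closed and convex, letting $k\to\infty$ proves the claim. ∎

*Proof of Theorem 1.*

**Step 1: Smooth case.** Suppose that $\Sigma\succ0$ and that $f$ is even and as in Lemma 2. Define $U_t$ using $\Sigma_t$. Gaussian interpolation gives $\partial_tU_t=\frac12\operatorname{tr}\Sigma^\circ(\nabla^2U_t-\nabla U_t\nabla U_t^\top)$. Let $B_s$ be Brownian motion with covariance $s\Sigma_t$, so that $\mathcal F_\sigma(t)=\mathbb EU_t(\sigma B_1)$. A second interpolation gives

$$\mathcal F_\sigma'(t)=\tfrac12\mathbb E\operatorname{tr}\Sigma^\circ\big[(1+\sigma^2)\nabla^2U_t-\nabla U_t\nabla U_t^\top\big](\sigma B_1).$$

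Put $J_s=\mathbb E[\nabla^2U_t(\sigma B_1)\mid B_s]$. The gradient of $U_t$ is odd, so it has mean zero, and Itô's formula gives $\nabla U_t(\sigma B_1)=\sigma\int_0^1J_s\,dB_s$. Therefore

$$\mathcal F_\sigma'(t)=\tfrac12\int_0^1\mathbb E\big[\operatorname{tr}\Sigma^\circ J_s+\sigma^2\operatorname{tr}\Sigma^\circ(J_s-J_s\Sigma_tJ_s)\big]\,ds.$$

By Lemma 2 and convexity, $J_s$ lies in the set $\mathcal C$ built from $\Sigma_t$. The off-diagonal part of $\Sigma_t$ is $t\Sigma^\circ$. So for $t>0$, Lemma 1 makes both terms nonpositive.

**Step 2: Zero temperature.** Apply Step 1 to $\frac12\sigma^2f(\cdot/\sigma)$. The inner expectation becomes $(\sigma^2/2\pi)^{n/2}\int e^{-\sigma^2\chi(w)/2}dw$, where $\chi(w)=\|g-w\|^2+f(\Sigma_t^{1/2}w)$. The Hessian of $\chi/2$ lies between $I$ and a fixed multiple of $I$. So the negative logarithm of this expectation is $\frac12\sigma^2\min\chi+O(1)$, uniformly in $g$ and $\sigma$. Divide by $\sigma^2/2$ and let $\sigma\to\infty$ to get the claim for $\mathcal E$.

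**Step 3: Approximation.** Both functionals are 1-Lipschitz in $f$ for the uniform norm. For Lipschitz $f$ they are also continuous in $\Sigma$. Mollifying with an even kernel and replacing $\Sigma$ by $\Sigma+\delta I$ therefore covers all Lipschitz $f$ and all $\Sigma\succeq0$.

In general, the even convex Lipschitz functions $\inf_y\{f_\mu(y)+k\|z-y\|\}$ increase to $f_\mu(z)$ as $k\to\infty$. The inner expectations converge by dominated convergence. The minima converge by coercivity and lower semicontinuity. Monotone convergence in $g$ completes the proof. ∎

## SII. Mean-Field Capacity with Arbitrary Correlations

### A. Statement

In the mean-field model of [1], the critical dimension is Eq. (1) evaluated on centers and axes whose Gram matrix is the covariance tensor. The capacity is $\lim P/\mathbb E_yN$.

**Theorem 2 (Independent orientations are the worst case).**

*(a) Let the covariance be $r_0^2I_P\oplus\Sigma_t$, with the first summand for centers and the second for axes, in blocks indexed by manifold. Let the shapes $\mathcal S^\mu=-\mathcal S^\mu$ be bounded. For all labels, all $\varepsilon\ge0$ and all $0\le t\le t'\le1$,*

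$$\sqrt{N(t')}\le\sqrt{N(t)}+14.$$

*Hence the limiting capacity, when it exists, is nondecreasing in $t$.*

*(b) Let $R$ be any correlation matrix. Let point-like manifolds have covariance $r_0^2R$ and labels $y\sim\mathcal N(0,\sigma^2R)$. Then, with $Z\sim\mathcal N(0,1)$,*

$$\frac{\mathbb E_yN}{P}\le\inf_{\tau>0}\mathbb E\Big(\sqrt{1+\sigma^2\tau^2/r_0^2}\,|Z|-\varepsilon\tau/r_0\Big)_+^2 .$$

*The right side is the inverse capacity of uncorrelated points found in [1].*

### B. Derivation details for Theorem 2

The following lemma lets us fix the readout scale before drawing $g$.

**Lemma 3.** *For nonempty convex $\mathcal A$, let $\Psi(\tau)=\mathbb E\,\mathrm{dist}^2(g,\tau\mathcal A)$. Then*

$$\inf_{\tau>0}\sqrt{\Psi(\tau)}-14\le\sqrt N\le\inf_{\tau>0}\sqrt{\Psi(\tau)}.$$

*Proof.* The upper bound follows from $\tau\mathcal A\subseteq\mathcal A^+$.

The function $D(\tau)=\mathrm{dist}(g,\tau\mathcal A)$ is convex in $\tau$ and 1-Lipschitz in $g$. Its infimum is $\mathrm{dist}(g,\mathcal A^+)$. Restrict $\tau$ to a compact interval in $(0,\infty)$, and let $m=\mathbb ED$ attain its minimum $m_0$ there at $\tau_0$.

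For $k>0$, let $[a,b]=\{m\le m_0+2k\}$, with midpoint $c$. By Gaussian concentration, $|D-m|\le k$ holds at all of $\tau_0,a,b,c$ with probability at least $1-8e^{-k^2/2}$. Work on this event.

If $b$ is not the right end of the interval, then $D(b)\ge m_0+k\ge D(\tau_0)$, so $D$ is nondecreasing beyond $b$. The same argument applies at $a$. Thus $D$ attains its minimum in $[a,b]$. On $[a,b]$, convexity gives $D\le m_0+3k$, and then

$$D(\tau)\ge2D(c)-D(2c-\tau)\ge m_0-5k.$$

Integrating over $k$ gives $\mathbb E\min D\ge m_0-5\int_0^\infty\min(1,8e^{-k^2/2})\,dk\ge m_0-13$. Finally, let the interval grow to $(0,\infty)$. Use $\sqrt N\ge\mathbb E\inf D$ and $m\ge\sqrt\Psi-1$, which follows from $\operatorname{Var}D\le1$. ∎

*Proof of Theorem 2.* (a) Fix $\tau$ and condition on the center coordinates $g_0^\mu$. Let $h_\mu$ be the support function of $\mathcal S^\mu$, and let $z_\mu$ collect the overlaps of the readout with the axes of manifold $\mu$. Membership in $\tau\mathcal A$ means that $|r_0w_0^\mu-\tau y^\mu|+h_\mu(z_\mu)\le\tau\varepsilon$ for every $\mu$. Minimizing $(g_0^\mu-w_0^\mu)^2$ under this constraint gives

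$$f_\mu(z_\mu)=r_0^{-2}\big(|r_0g_0^\mu-\tau y^\mu|+h_\mu(z_\mu)-\tau\varepsilon\big)_+^2$$

when $h_\mu(z_\mu)\le\tau\varepsilon$, and $+\infty$ otherwise. These functions satisfy the hypotheses of Theorem 1. So $\Psi(\tau)$ is nonincreasing in $t$, and Lemma 3 gives the inequality. It passes to $\sqrt{\mathbb E_yN}$ by Minkowski's inequality.

(b) The labels can be realized as $y^\mu=w_*\cdot x^\mu$ with $w_*\sim\mathcal N(0,\sigma^2r_0^{-2}I)$. Then $\mathcal A-w_*$ is an intersection of $P$ symmetric slabs of half-width $\varepsilon/r_0$. The vector $g-\tau w_*$ is an isotropic Gaussian with variance $1+\sigma^2\tau^2/r_0^2$. Apply Eq. (3) repeatedly to $\mathbb E_y\Psi(\tau)$. ∎

## SIII. Regression Capacity of Continuous Manifolds

### A. Definitions and statement

A *code* is a map $x$ from $\Omega$ to a real Hilbert space. For finite $F\subseteq\Omega$, let

$$K_F=\{w:|w\cdot x(\theta)|\le1\text{ for all }\theta\in F\}.$$

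Gaussian distances to such sets are computed in any finite-dimensional space that contains the vectors involved.

**Definition 1 (Correction cost).** Set $e_F(r)=\mathbb E\,\mathrm{dist}^2(g,rK_F)$ and $e(x,\Omega;r)=\sup_Fe_F(r)$.

For $\beta>1$ and a measure $\nu$ on $\mathbb R^d$, put

$$\lambda(\xi)=\Big(\frac{\omega_d|\xi|^d}{(2\pi)^d}\Big)^{-\beta},\qquad\|\nu\|_*^2=\int|\hat\nu(\xi)|^2\lambda(\xi)\frac{d\xi}{(2\pi)^d}.$$

This norm is finite when $\nu$ annihilates polynomials of degree at most $H$. We say that a statement holds for *essentially all* $\nu$ if it holds on a subspace of finite codimension.

**Definition 2 (Power-law code).** Let $\Omega$ be a compact subset of a $d$-dimensional Riemannian manifold, with volume $V>0$ and boundary of measure zero. Let $x$ be Hölder continuous. We use two conditions.

- **(L)** For every $\eta>0$, each point of $\Omega$ has a chart that distorts lengths by a factor of at most $1+\eta$, in which
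$$(1+\eta)^{-1}\|\nu\|_*\le\|x(\nu)\|\le(1+\eta)\|\nu\|_*$$
for essentially all $\nu$ supported in the part of $\Omega$ covered by the chart.
- **(G)** The overlap $k(\theta,\theta')=x(\theta)\cdot x(\theta')$ is smooth for $\theta\neq\theta'$.

Let $X_1,X_2,\dots$ be independent centered Gaussian fields with covariance $k$. These are the random projections of the code, and they have continuous paths. Set

$$\varepsilon_n=\min_{w\in\mathbb R^n}\max_{\theta\in\Omega}\Big|\sum_{i\le n}w_iX_i(\theta)-y(\theta)\Big|,\qquad b_\beta=\frac{\pi/\beta}{\sin(\pi/\beta)}.$$

**Theorem 3 (Capacity law).** *For every $d\ge1$ and $\beta>1$ there is a constant $v_{d,\beta}\in(0,\infty)$ with the following property. Let $y=w_*\cdot x$, where $w_*\ne0$ lies in the closed span of $x(\Omega)$. Under (L) and (G), Eq. (4) holds, and almost surely*

$$n^{\beta/2}\varepsilon_n\to v_{d,\beta}\,b_\beta^{\beta/2}\,V^{(\beta-1)/2}\|w_*\|.$$

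*Under (L) alone, the ratio of $N(\varepsilon)$ to the right side of Eq. (4) has limit superior at most $1$.*

The proof treats $e$ like an eigenvalue counting function. Localization up to finite rank is borrowed from spectral theory [15]. Obtaining a constant by subadditivity follows a pattern familiar from small-ball problems [16].

### B. Properties of the correction cost

**Lemma 4.**

*(a) The cost $e$ is subadditive over finite unions of stimulus sets. It is additive if their responses span orthogonal subspaces. Also, $e(ax,\Omega;ar)=e(x,\Omega;r)$ for $a>0$.*

*(b) If $\|x(\nu)\|\le\|x'(\nu)\|$ on a subspace of codimension $m$, then $e(x,\Omega;r)\le e(x',\Omega;r)+m$.*

*(c) If $\mathbb P(g\notin rK_F)\le p<1$ for every $F$, then $e(x,\Omega;r)\le p/(1-p)$.*

*Proof.* (a) Subadditivity is Eq. (3). The other two statements follow from the definition.

(b) Fix $F$. The map $x'(\nu)\mapsto x(\nu)$ on the given subspace extends to a linear contraction $T$. The vectors $x(\theta)-Tx'(\theta)$, $\theta\in F$, span a space $W$ of dimension at most $m$. So the constraint set of $x$ contains the intersection of $W^\perp$ with the constraint set of $Tx'$. By Eq. (3), the cost of $x$ exceeds that of $Tx'$ by at most $m$.

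Next, $Tx'$ is the projection onto a subspace $E$ of the isometric copy $(Tx',(I-T^\top T)^{1/2}x')$ of $x'$. If $K$ is the constraint set of this copy at width $r$, then the constraint set of $Tx'$ within $E$ is $K\cap E$. Writing $g_E$ for the projection of $g$, we have

$$\mathrm{dist}^2(g,K\cap E)=\mathrm{dist}^2(g,E)+\mathrm{dist}^2(g_E,K\cap E).$$

Eq. (3) now gives $\mathbb E\,\mathrm{dist}^2(g_E,K\cap E)\le\mathbb E\,\mathrm{dist}^2(g,K)$.

(c) Let $D=\mathrm{dist}(g,rK_F)$. The Gaussian Poincaré inequality gives $\operatorname{Var}D\le p$. Cauchy–Schwarz gives $(\mathbb ED)^2\le p\,\mathbb ED^2$. Add the two bounds. ∎

Write $\|\cdot\|_{(-p)}$ for the Sobolev norm of order $-p$, where from now on $p=\beta d/2$. Then $\|\nu\|_{(-p)}\le C\|\nu\|_*$. Rellich's compactness theorem implies that, for every $\eta>0$,

$$\|\nu\|_{(-p-1/2)}\le\eta\|\nu\|_{(-p)}\quad\text{for essentially all $\nu$ supported in a fixed bounded set.}\tag{S1}$$

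**Lemma 5.** *Suppose that $k$ is the kernel, with respect to Riemannian volume, of a classical pseudodifferential operator with principal symbol $\lambda$. Then (L) and (G) hold.*

*Proof.* Such kernels are smooth off the diagonal, which is (G). For (L), take normal coordinates on a small ball. Let $\tilde\lambda$ be smooth, positive and equal to $\lambda$ for $|\xi|\ge1$. Let $\|\nu\|_\sim$ be the norm defined with $\tilde\lambda$ in place of $\lambda$. If the ball is small enough, Gårding's inequality gives

$$\big|\,\|x(\nu)\|^2-\|\nu\|_\sim^2\,\big|\le\eta\|\nu\|_\sim^2+C\|\nu\|_{(-p-1/2)}^2.$$

The last term is absorbed by Eq. (S1). If $\nu$ annihilates polynomials of degree below $M$, Taylor expansion of $e^{i\xi\cdot\theta}$ gives $|\hat\nu(\xi)|\le\delta_M|\xi|^M\|\nu\|_{(-p)}$ for $|\xi|\le1$, with $\delta_M\to0$. So for large $M$, the ratio $\|\nu\|_*/\|\nu\|_\sim$ is arbitrarily close to $1$. ∎

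### C. Derivation details for Theorem 3

**Step 1: The flat code.** In the real Hilbert space of Hermitian-symmetric functions in $L^2(\lambda\,d\xi/(2\pi)^d)$, define

$$x_*(\theta)=e^{i\xi\cdot\theta}-1-\mathbf 1_{|\xi|\le1}\sum_{1\le j\le H}\frac{(i\xi\cdot\theta)^j}{j!}.$$

This code is locally Hölder continuous and vanishes at $0$. Let $m$ be the dimension of the space of polynomials of degree at most $H$. For $\nu$ that annihilate these polynomials, $\|x_*(\nu)\|=\|\nu\|_*$. This norm is translation invariant, and dilation by $L$ multiplies it by $L^H$.

Put $u(L)=e(x_*,[0,L]^d;1)$. By Lemma 4(b), every cube $Q$ of side $\ell$ satisfies

$$|e(x_*,Q;r)-u(\ell r^{-1/H})|\le m.$$

Path continuity and Lemma 4(c) give $u(L)\le1$ for small $L$. Lemma 4(a) gives

$$u(L')\le\lceil L'/L\rceil^d\,(u(L)+m).$$

So $u$ is finite, and $\limsup_{L'\to\infty}u(L')/L'^d\le(u(L)+m)/L^d$ for every $L$. Hence $c=\lim u(L)/L^d$ exists and is finite, and

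$$r^q\,e(x_*,Q;r)\to c\,|Q|\qquad(r\to0).\tag{S2}$$

Section SIV.B shows that $c>0$, using only Eq. (S2) and Lemma 4.

**Step 2: Assembling patches.** We show that

$$r^q\,e(x,\Omega;r)\to cV.\tag{S3}$$

Fix $\eta$. Partition $\Omega$ into finitely many Jordan measurable pieces, each with closure inside a chart from (L). Cover the pieces with finitely many coordinate cubes of total coordinate volume at most $V+O(\eta)$. Lemma 4(a,b) and Eq. (S2) give $\limsup r^qe\le cV+O(\eta)$. This bound uses only (L).

For the lower bound, choose finitely many disjoint closed coordinate cubes $Q_i$ in the interiors of the pieces, with total coordinate volume at least $V-O(\eta)$. Let $\nu_i$ be supported in $Q_i$. By (G), for $i\neq j$,

$$|x(\nu_i)\cdot x(\nu_j)|\le C\|\nu_i\|_{(-p-1/2)}\|\nu_j\|_{(-p-1/2)}.$$

Apply Eq. (S1) with a parameter that is small relative to $C$ and the number of cubes. Together with (L), this gives

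$$\Big\|x\Big(\sum_i\nu_i\Big)\Big\|^2\ge(1-O(\eta))\sum_i\|x_*(\nu_i)\|^2$$

for essentially all $\sum_i\nu_i$. The sum on the right is the squared norm for a code that places the cubes in orthogonal copies of the flat space. Lemma 4(a,b) and Eq. (S2) give $\liminf r^qe\ge cV-O(\eta)$. Letting $\eta\to0$ proves Eq. (S3).

**Step 3: The label.** For finite $F$, the admissible set is $w_*+\varepsilon K_F$. With $r=\tau\varepsilon$, the function in Lemma 3 is

$$\Psi_F(\tau)=\mathbb E\,\mathrm{dist}^2(g-\tau w_*,rK_F).$$

The squared distance to $rK_F$ is even and has a 2-Lipschitz gradient. Therefore

$$\Psi_F(\tau)\le\tau^2\|w_*\|^2+e_F(r).\tag{S4}$$

For the reverse bound, fix $\eta$. Choose a unit vector $a=x(\nu)$ with $W:=a\cdot w_*\ge(1-\eta)\|w_*\|$. Let $B=\|\nu\|_1$, and consider sets $F$ that contain the support of $\nu$. Then $|a\cdot w|\le Br$ on $rK_F$. Writing $\Pi$ for the projection onto $a^\perp$, we have

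$$\mathrm{dist}^2(g-\tau w_*,rK_F)\ge(\tau W-Br-a\cdot g)_+^2+\mathrm{dist}^2(\Pi g-\tau\Pi w_*,r\Pi K_F),$$

$$\mathrm{dist}^2(g,rK_F)\le(|a\cdot g|+Br)^2+\mathrm{dist}^2(\Pi g,r\Pi K_F).$$

The function $z\mapsto\mathbb E\,\mathrm{dist}^2(\Pi g-z,r\Pi K_F)$ is even and convex, so it is smallest at $0$. Take expectations and apply Jensen's inequality. For $\varepsilon$ below a threshold independent of $F$ and $\tau$,

$$\Psi_F(\tau)\ge\tau^2\big[(W-B\varepsilon)^2-2B^2\varepsilon^2\big]+e_F(r)-2\ge(1-3\eta)\tau^2\|w_*\|^2+e_F(r)-2.\tag{S5}$$

Write $e(r)=e(x,\Omega;r)$ and $M(A)=\inf_{r>0}\{Ar^2+e(r)\}$. The functions $e_F$ are convex and nonincreasing, and they increase with $F$ to the finite convex function $e$. By Dini's theorem, the convergence is uniform on compact subintervals of $(0,\infty)$. Also, $e(r)\to\infty$ as $r\to0$, and $Ar^2\to\infty$ as $r\to\infty$. Hence

$$\sup_F\inf_r\{Ar^2+e_F(r)\}=M(A).$$

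By Eq. (S3), as $A\to\infty$,

$$M(A)\sim\min_r\{Ar^2+cVr^{-q}\}=\beta\Big(\frac{cV}{\beta-1}\Big)^{1-1/\beta}A^{1/\beta}.$$

Lemma 3 and Eqs. (S4) and (S5) now give $N(\varepsilon)\sim M(\|w_*\|^2/\varepsilon^2)$. This is Eq. (4), with $v_{d,\beta}$ defined by

$$b_\beta\,v_{d,\beta}^{2/\beta}=\beta\Big(\frac c{\beta-1}\Big)^{1-1/\beta}.\tag{S6}$$

The upper bound used only Eq. (S4) and the upper half of Eq. (S3), so it needs only (L).

**Step 4: The readout error.** We use Theorem 7.1 of [14] in the following form. Let a closed convex cone have $N=\mathbb E\,\mathrm{dist}^2(g,\text{cone})$, and put $\Delta=|n-N|$. A uniformly random $n$-dimensional subspace meets the cone nontrivially if $n>N$, and only at $0$ if $n<N$, except with probability at most

$$4\exp\Big(-\frac{\Delta^2}{8(N+\Delta)}\Big).\tag{S7}$$

Take $\varepsilon<\max|y|$. Choose increasing finite sets $F_k$ with dense union whose critical dimensions tend to $N(\varepsilon)$. For large $k$, the admissible set within the span of $x(F_k)$ is nonempty and compact and avoids $0$, so its cone is closed. Regressibility on $F_k$ means that the span of $n$ Gaussian vectors meets this cone nontrivially.

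By compactness in the finite-dimensional space $\operatorname{span}(X_1,\dots,X_n)$, we have $\varepsilon_n\le\varepsilon$ exactly when every $F_k$ is regressible. So Eq. (S7), with $N=N(\varepsilon)$, governs the event $\{\varepsilon_n\le\varepsilon\}$.

Now set $\varepsilon$ equal to $1\pm\eta$ times the claimed asymptotic value of $\varepsilon_n$. Then $N(\varepsilon)/n\to(1\pm\eta)^{-2/\beta}$, so the exceptional probabilities decay exponentially in $n$. The Borel–Cantelli lemma completes the proof. ∎

## SIV. The Universal Constant

### A. Statement

**Theorem 4 (Value of the constant).** *For all $d$ and $\beta$, we have $v_{d,\beta}\ge\sqrt{\pi/2}$. For fixed $\beta$, we have $v_{d,\beta}/\sqrt{d\log d}\to1$ as $d\to\infty$. Moreover, $v_{1,2}=2\pi/\sqrt6$.*

The substitution $j=\omega_d|\xi|^d/(2\pi)^d$ turns $d\xi/(2\pi)^d$ into $dj$ and $\lambda$ into $j^{-\beta}$. So the following integrals do not depend on $d$:

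$$I=\int_0^\infty\frac{\lambda^2\,dj}{(1+\lambda)^2}=\frac{(\beta-1)b_\beta}{\beta},\qquad s^2=\int_0^\infty\frac{\lambda\,dj}{(1+\lambda)^2}=\frac{b_\beta}\beta.$$

In these terms, Eq. (S6) reads

$$c=I\,(s\,v_{d,\beta})^q.\tag{S8}$$

The exponent $q$ is also independent of $d$.

### B. Derivation details: lower bound

For $\nu$ supported in $F$ and $w\in rK_F$, we have $w\cdot x(\nu)\le r\|\nu\|_1$. Completing the square gives

$$\mathrm{dist}^2(g,rK_F)\ge2g\cdot x(\nu)-\|x(\nu)\|^2-2r\|\nu\|_1.\tag{S9}$$

We will place $\nu$ on the high peaks of a filtered field.

Fix $\delta\in(0,1)$. Let $I_\delta$ and $s_\delta^2$ be the integrals above, restricted to $\delta\le j\le1/\delta$. Consider the band-limited code $\tilde x(\theta)=e^{i\xi\cdot\theta}\mathbf 1_{\delta\le j\le1/\delta}$, with overlap $\tilde k(\theta-\theta')$. By Lemma 4(b), its cost exceeds that of $x_*$ by at most $m$. Define the unit-variance field

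$$Z(\theta)=s_\delta^{-1}\,g\cdot\frac{\tilde x(\theta)}{1+\lambda},$$

and let $\rho$ be its correlation function.

The function $\rho$ is the Fourier transform of a probability density, in the variable $\xi/2\pi$, that is bounded by $B_\delta=1/(4s_\delta^2)$. For $\ell\ge2$ and $\ell'=\ell/(\ell-1)$, Beckner's sharp Hausdorff–Young inequality [17] states that

$$\|\hat f\|_\ell\le\big(\ell'^{\,1/\ell'}/\ell^{1/\ell}\big)^{d/2}\|f\|_{\ell'}.$$

For our density, $\|f\|_{\ell'}^\ell\le B_\delta$. Since $\ell'^{\,\ell-1}<\mathrm e$, we obtain

$$\int|\rho|^\ell\,d\theta\le B_\delta\,(\mathrm e/\ell)^{d/2}.\tag{S10}$$

Let $\psi=\sum_\ell a_\ell\mathrm{He}_\ell/\sqrt{\ell!}$ be an odd function in $L^2(\gamma)$ with $a_1=\mathbb E[Z\psi(Z)]=1$. In Eq. (S9) for $\tilde x$, take $\nu$ to be a Riemann-sum discretization of $s_\delta\psi(Z(\theta))\,d\theta$ on $[0,L]^d$. Take expectations, refine the grid, divide by $L^d$, and let $L\to\infty$.

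By Gaussian regression, the first term tends to $2(I_\delta+s_\delta^2)$. The squared norm tends to $s_\delta^2\sum_\ell a_\ell^2\int\tilde k\rho^\ell$. These integrals converge absolutely, because $\tilde k,\rho\in L^2$ and $|\rho|\le1$. By Plancherel's theorem, the $\ell=1$ term equals $I_\delta$. Using Eqs. (S2) and (S10), we conclude that

$$c\,r^{-q}\ge I_\delta+2s_\delta^2-2rs_\delta\,\mathbb E|\psi(Z)|-C_\delta\sum_{\ell\ge3}a_\ell^2(\mathrm e/\ell)^{d/2},\tag{S11}$$

where $C_\delta=\tilde k(0)/4$ does not depend on $d$.

First take $\psi(z)=z$ and $r=s_\delta\sqrt{\pi/2}$. Then $cr^{-q}\ge I_\delta$, so $c>0$. Letting $\delta\to0$ and using Eq. (S8) gives $v_{d,\beta}\ge\sqrt{\pi/2}$.

Next fix $\eta\in(0,1)$, and let $\varphi$ be the standard normal density. Take

$$T^2=(1-\eta)\,d\log d,\qquad\psi(z)=\frac{\operatorname{sgn}(z)\,\mathbf 1_{|z|>T}}{2\varphi(T)}.$$

Then $a_1=1$ and $\mathbb E|\psi|\le1/T$. For large $d$, we also have $\sum a_\ell^2=\mathbb E\psi^2\le\exp(T^2/2)$. Split the sum in Eq. (S11) at $\ell_0=d^{1-\eta/2}$.

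- The terms with $\ell\ge\ell_0$ contribute at most $\exp(T^2/2)(\mathrm e/\ell_0)^{d/2}=(\mathrm e\,d^{-\eta/2})^{d/2}$, which tends to $0$.
- For odd $\ell<\ell_0$, we have $a_\ell=\mathrm{He}_{\ell-1}(T)/\sqrt{\ell!}$. The identity $\mathrm{He}_k(T)=\mathbb E(T+iZ)^k$ gives $|a_\ell|\le(T+\sqrt\ell)^{\ell-1}\le d^\ell$. So these terms contribute at most $\ell_0d^{2\ell_0}(\mathrm e/3)^{d/2}$. This tends to $0$, because $\mathrm e<3$ and $\ell_0\log d=o(d)$.

With $r=s_\delta T$, Eq. (S11) becomes $c\ge(I_\delta-o(1))(s_\delta T)^q$. Let $d\to\infty$, and then let $\delta,\eta\to0$. Eq. (S8) gives $\liminf v_{d,\beta}/\sqrt{d\log d}\ge1$.

### C. Derivation details: upper bound

On the torus of integer side $L$, let $x_L(\theta)$ have Fourier components $(\lambda(\xi)/L^d)^{1/2}e^{i\xi\cdot\theta}$ for $\xi\in(2\pi/L)\mathbb Z^d\setminus\{0\}$. Its overlap is a constant multiple of the kernel of $(-\Delta)^{-\beta d/2}$, so Lemma 5 applies. The code $x_L(L\theta)$ is isometric to $L^Hx_1(\theta)$. Eq. (S3) therefore gives $e(x_L;r)/L^d\to cr^{-q}$ as $L\to\infty$.

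Let $S$ be the Fourier multiplier $\lambda/(1+\lambda)$. It is Hilbert–Schmidt, and $\|S\|_{\mathrm{HS}}^2/L^d\to I$. Write $S'=\mathrm{Id}-S$, which is a contraction. If $|(g-z)\cdot S'x_L(\theta)|\le r$ on $F$, then $z'=Sg+S'z$ satisfies $|(g-z')\cdot x_L(\theta)|\le r$ on $F$. By Minkowski's inequality,

$$\sqrt{e(x_L;r)}\le\|S\|_{\mathrm{HS}}+\sqrt{e(S'x_L;r)}.\tag{S12}$$

The residual field $Y=g\cdot S'x_L$ is stationary, and its variance tends to $s^2$. We have $|\xi|^2/d\le Cj^{2/d}$. So for $d>4/(\beta-1)$ and $L$ large, the symmetry of the lattice gives

$$\mathbb E\,(Y(\theta)-Y(\theta'))^2\le|\theta-\theta'|^2\,L^{-d}\sum_\xi\frac{|\xi|^2}{d}\frac{\lambda}{(1+\lambda)^2}\le C_\beta|\theta-\theta'|^2.$$

For $\delta\le1$, a unit cube has a $\delta$-net with at most $(C\sqrt d/\delta)^d$ points. Apply the Gaussian maximal inequality on the net, and Dudley's entropy bound to the increments at distance at most $\delta$. For fixed $\delta$, this gives

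$$\limsup_{L\to\infty}\mathbb E\max_{[0,1]^d}|Y|\le\big(s+C_\beta'\delta+o(1)\big)\sqrt{d\log d}\qquad(d\to\infty).$$

Fix $\eta>0$, choose $\delta$ small, and set $r=(1+\eta)s\sqrt{d\log d}$. By Gaussian concentration, the probability that $|Y|$ exceeds $r$ on a unit cube is $o(1)$ as $d\to\infty$, with $L\to\infty$ taken first. Apply Lemma 4(c) to each of the $L^d$ unit cubes, and add the bounds by Lemma 4(a). This gives $e(S'x_L;r)\le o(1)L^d$.

Eq. (S12) now yields $cr^{-q}\le I+o(1)$. By Eq. (S8), $\limsup v_{d,\beta}/\sqrt{d\log d}\le1+\eta$. Let $\eta\to0$.

### D. Derivation details: the Brownian case

For $d=1$ and $\beta=2$, the field $g\cdot x_*$ is $\pi$ times a standard Brownian motion. Thus $u(L)$ is the mean of the least energy $\int_0^Lz'(\theta)^2d\theta$ among paths $z$ that start at $0$ and stay within $1/\pi$ of that Brownian motion.

In a strip of full width $b$, this energy per unit length converges in mean [9, Theorem 1.1], and its limit is $\pi^2/(6b^2)$ [10]. Taking $b=2/\pi$ gives $c=\pi^4/24$. Here $q=2$ and $I=s^2=\pi/4$, so Eq. (S8) gives $v_{1,2}=2\pi/\sqrt6$. This completes the proof of Theorem 4. ∎
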